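# On the Parallel Computation of Electricity Market Equilibria with Storage: Losses, P-Completeness, and a Round Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the computation of competitive spot-market equilibria with storage can be parallelized. We use the model of Grübel et al. (2019) with affine demand functions, nonnegative prices, positive demands, and arbitrarily many storages of one common efficiency $e$. For $e=1$, we show that exact equilibrium prices can be computed in polylogarithmic time on polynomially many processors. For every fixed rational $e\in(0,1)$, comparing two equilibrium prices is P-complete, even with one consumer, four producers, and data encoded in unary. With binary data and time-dependent costs, hardness also holds for markets whose entire equilibrium is unique. Finally, we prove an unconditional bound for time decomposition with $|K|$ lossy storages. If two workers each hold half of the horizon and their message length is bounded by a fixed polynomial in $|K|$, then, in the worst case, they need $\Omega(|K|/\log^2|K|)$ rounds to compute one price up to the relative error $(1-e)/8$.

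*Key words and phrases.* Electricity markets, Storage systems, Market equilibria, Parallel computing, P-completeness, Communication complexity.

## 1. Introduction

Storages link the trading periods of an electricity market, so that these periods can no longer be cleared one by one. Grübel et al. (2019) analyze the uniqueness of the resulting equilibria. They compute them by splitting the horizon into blocks, which are solved in parallel within an alternating direction method of multipliers (ADMM). The observed speed-ups are often far from perfect, and the authors ask for better penalty updates, better initial values, and faster convergence to high precision. This raises the question of what any parallel method can achieve for their model.

Our starting point is a detail of that paper. Its theory assumes efficiencies below one, whereas all of its computations use efficiency one. We show that this is exactly the point at which the parallel complexity of the model changes, unless $\mathrm{NC}=\mathrm P$.

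Our contribution has three parts, all for affine demand functions, nonnegative prices, and positive demands. First, we prove that the exact prices of a market with any number of lossless storages can be computed in NC. Second, we prove P-completeness for every fixed rational common efficiency below one. Neither large input numbers nor multiple equilibria are needed for this: one family of hard markets has unary data, and a second one has unique equilibria. Third, we prove that time decomposition with short messages needs almost as many rounds as there are storages. This worst-case bound requires no complexity assumption and allows unlimited computation within the blocks.

Let us review the closest work. A single storage can be scheduled exactly by nested resource allocation; see Vidal et al. (2019). Girard (2026) computes exact value functions for one and two storages and describes their structure for larger fleets with a common efficiency. Zachary et al. (2020) study fleets in which storages charge each other. For lossless devices, Mukhi et al. (2025) show that the aggregate feasible set is a generalized polymatroid, and they note that losses destroy this structure. These papers give sequential algorithms and structural results. We are not aware of an earlier NC algorithm or P-hardness result for storage fleets.

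Regarding lower bounds, maximum flow is P-complete for binary capacities (Goldschlager et al. 1982) and lies in randomized NC for unary capacities (Karp et al. 1986). We borrow the idea of geometrically decreasing capacities from the former paper. However, a storage market offers no network in which to draw a circuit, since every storage trades in every period and is described by only two numbers. Round lower bounds for general distributed convex optimization, such as those of Arjevani and Shamir (2015), use objective functions designed for that purpose. Our bound is proved within the market model and relies on pointer chasing (Nisan and Wigderson 1993; Mao et al. 2024).

Section 2 states the model. Sections 3 and 4 treat lossless and lossy storages, respectively. The round bound is proved in Section 5, and Section 6 discusses the limits of the results.

## 2. The Market Model and Its Prices

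Let $T=\{0,\dots,t^e\}$ be the set of periods. Producer $j$ has capacity $\bar y_j$ and variable costs $c_{t,j}\ge0$, and consumer $i$ has inverse demand functions $p_{t,i}$. Storage $k\in K$ has a rate $\bar s_k$, a capacity $\bar\ell_k$, and the common efficiency $e\in(0,1]$. We omit the index $k$ where possible. An operation of a storage is feasible if $\ell_{-1}=0$ and

$$\ell_t=\ell_{t-1}-s^{\mathrm d}_t+e s^{\mathrm c}_t,\qquad 0\le\ell_t\le\bar\ell,\qquad 0\le s^{\mathrm c}_t,s^{\mathrm d}_t\le\bar s,\qquad t\in T.$$

We write $x_{t,k}=s^{\mathrm d}_{t,k}-s^{\mathrm c}_{t,k}$ for the net discharge and set $X_t=\sum_k x_{t,k}$.

In an equilibrium, all agents act optimally at the prices $\pi_t$, and total demand minus total generation equals $X_t$. In particular, a producer runs at capacity if $c_{t,j}<\pi_t$ and is off if $c_{t,j}>\pi_t$. By linear programming duality, a feasible storage operation is optimal if and only if there are multipliers $\delta_t$, with $\delta_{t^e+1}:=0$, such that

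$$
\begin{aligned}
s^{\mathrm d}_t&=\bar s \ \text{ if } \pi_t>\delta_t, & s^{\mathrm d}_t&=0 \ \text{ if } \pi_t<\delta_t,\\
s^{\mathrm c}_t&=\bar s \ \text{ if } \pi_t<e\delta_t, & s^{\mathrm c}_t&=0 \ \text{ if } \pi_t>e\delta_t,\\
\ell_t&=\bar\ell \ \text{ if } \delta_{t+1}>\delta_t,\qquad & \ell_t&=0 \ \text{ if } \delta_{t+1}<\delta_t.
\end{aligned}\tag{1}
$$

Every other optimal operation then satisfies (1) with the same multipliers.

**Assumption 1.** *All data are rational, and the inverse demand functions are affine and strictly decreasing. There is an equilibrium with nonnegative prices and positive total demand in every period.*

Equilibria maximize welfare, which is strictly concave in the demands. Hence, demands are unique. Under Assumption 1, each price equals the inverse demand of an active consumer, so prices are unique as well; cf. Theorem 3.6 and Lemma 3.8 of Grübel et al. (2019). For fixed rational $e$, we can thus pose the following problem.

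> $\mathrm{Price}(e)$: Given a market satisfying Assumption 1 and two periods $t,t'$, decide whether $\pi_t>\pi_{t'}$.

It is solvable in polynomial time by convex quadratic programming (Kozlov et al. 1980). Recall that NC stands for polylogarithmic time on polynomially many processors. P-completeness refers to NC reductions; see Greenlaw et al. (1995).

## 3. Lossless Storages

In this section, $e=1$ and Assumption 1 holds. For $B\subseteq T$, we write $x(B)=\sum_{t\in B}x_t$. Let $f_k(B)$ be the maximum of $x_k(B)$ over all feasible operations of storage $k$, and let $f=\sum_k f_k$.

We read $B$ as a word with a closing bracket in each period of $B$ and an opening bracket in each other period. Brackets are matched as usual. The *height* of a balanced word is its maximum nesting depth, which is zero for the empty word. The first lemma shows that one matching describes all storages at once. It is in the spirit of the relation between rainflow counting and hysteresis in Brokate et al. (1996).

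**Lemma 3.1.** *Let $\omega(h)=\sum_k\min\{\bar s_k,(\bar\ell_k-h\bar s_k)^+\}$. Then, $f(B)$ is the sum of $\omega(h)$ over all matched pairs, where $h$ is the height of the word enclosed by the pair.*

*Proof.* It suffices to consider one storage. The greedy operation discharges as much as possible in the periods of $B$ and charges as much as possible in all others. Let $u_t$ be its state of charge and $g_t$ its total discharge up to period $t$. For an arbitrary feasible operation, let $\gamma_t=x(B\cap[0,t])$. We claim that

$$\gamma_t\le g_t\quad\text{and}\quad\gamma_t+\ell_t\le g_t+u_t.$$

We use induction. If $t\in B$, both sides of the second inequality are unchanged, and $\gamma_t\le\gamma_{t-1}+\min\{\bar s,\ell_{t-1}\}\le g_t$. If $t\notin B$, both sides of the first are unchanged, and $\gamma_t+\ell_t\le\gamma_{t-1}+\min\{\ell_{t-1}+\bar s,\bar\ell\}\le g_t+u_t$. Thus, the greedy operation attains $f(B)$.

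Next, start the greedy operation in state $u$ on a balanced word of height $h$. We claim that it ends in state $\min\{u,(\bar\ell-h\bar s)^+\}$. This holds for the empty word and is preserved under concatenation. If we enclose a word of height $h$ in a new pair, the state before the new closing bracket is $\min\{u+\bar s,(\bar\ell-h\bar s)^+\}$. This bracket therefore discharges $\min\{\bar s,(\bar\ell-h\bar s)^+\}$ and leaves the state $\min\{u,(\bar\ell-(h+1)\bar s)^+\}$. This proves the claim and gives the contribution of each pair.

Finally, an unmatched closing bracket is preceded only by balanced words and unmatched closing brackets. It thus finds the storage empty. □

We now describe the level sets of the prices by set minimization, following a classical principle; see Fujishige (1980) and Hochbaum (2001). Let $z_t(\lambda)$ be the total demand in period $t$ at price $\lambda$ minus $\sum_{j:c_{t,j}\le\lambda}\bar y_j$. Define

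$$F_\lambda(B)=f(B)-\sum_{u\in B}z_u(\lambda),\qquad \Phi_t(\lambda)=\min_{B\not\ni t}F_\lambda(B)-\min_BF_\lambda(B)\ge0.$$

**Lemma 3.2.** *For $\lambda\ge0$, we have $\pi_t>\lambda$ if and only if $\Phi_t(\lambda)>0$.*

*Proof.* Fix an equilibrium and let $P=\{u:\pi_u>\lambda\}$. For a given storage, let $D=\{u:\delta_u>\lambda\}$. Every operation satisfies

$$x(P)=x(P\setminus D)-x(D\setminus P)+x(D).$$

The equilibrium operation maximizes each of the three terms. Indeed, (1) gives $x_u=\bar s$ on $P\setminus D$ and $x_u=-\bar s$ on $D\setminus P$. A maximal interval $[u,v]$ of $D$ contributes $\ell_{u-1}-\ell_v$. Here, (1) gives $\ell_v=0$, and it gives $\ell_{u-1}=\bar\ell$ unless $u=0$, in which case $\ell_{u-1}$ is prescribed. Hence, $X(P)=f(P)$.

Market clearing yields $X_u\ge z_u(\lambda)$ for $u\notin P$. For $u\in P$, it yields $X_u<z_u(\lambda)$, where strictness follows from positive demand. Consequently,

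$$F_\lambda(B)\ge\sum_{u\in B}\bigl(X_u-z_u(\lambda)\bigr)\ge\sum_{u\in P}\bigl(X_u-z_u(\lambda)\bigr)=F_\lambda(P),$$

and the second inequality is strict unless $P\subseteq B$. Thus, $P$ is a minimizer and is contained in every minimizer. □

We use the following result of Miller et al. (1988). A straight-line program of size $S$ and formal degree $d$ over a commutative semiring can be evaluated in $O(\log S\cdot\log(Sd))$ parallel steps on polynomially many processors, where a semiring operation counts as one step.

**Theorem 3.3.** *Suppose that $e=1$ and that Assumption 1 holds. Then, the exact equilibrium prices and demands can be computed in NC. If, in addition, prices are positive and all costs $c_{t,j}$ are pairwise distinct, the same holds for all generations and for $X$.*

*Proof.* We first evaluate $\Phi_t(\lambda)$ for a given rational $\lambda\ge0$. Let $n=|T|$ and abbreviate $z_u=z_u(\lambda)$. Let $V(u,v,h)$ be the least contribution to $F_\lambda$ of a balanced word of height $h$ on the periods $u,\dots,v-1$. We have $V(u,u,0)=0$, and impossible cases have value $\infty$. Splitting at the partner $r$ of the first bracket and applying Lemma 3.1 gives

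$$V(u,v,h)=\min_{\substack{u<r<v\\ \max\{h_1+1,h_2\}=h}}\bigl\{\omega(h_1)-z_r+V(u+1,r,h_1)+V(r+1,v,h_2)\bigr\}.$$

In any word, all unmatched closing brackets precede all unmatched opening brackets. With $U(0)=U'(n)=0$ and

$$
\begin{aligned}
U(v)&=\min\Bigl\{U(v-1)-z_{v-1},\ \min_{u<v,\,h}\bigl(U(u)+V(u,v,h)\bigr)\Bigr\},\\
U'(u)&=\min\Bigl\{U'(u+1),\ \min_{v>u,\,h}\bigl(V(u,v,h)+U'(v)\bigr)\Bigr\},
\end{aligned}
$$

we therefore get $\min_BF_\lambda(B)=\min_v(U(v)+U'(v))$. Replacing $-z_t$ by $\infty$ enforces $t\notin B$.

These recurrences form a $(\min,+)$ program of polynomial size and formal degree $O(n)$, so the cited result applies. After clearing denominators, each parallel step lengthens the numbers by at most one bit. By Lemma 3.2, we can thus test in NC whether $\pi_t>\lambda$.

We find $\pi_t$ by the parametric search of Megiddo (1983). First, we test in parallel the values $0$, $c_{u,j}$, and all nonnegative $p_{u,i}(0)$. This shows that $\pi_t=0$ or yields consecutive test values with $\alpha<\pi_t\le\beta$. In the latter case, all $z_u$ are affine on $[\alpha,\beta)$, so $\Phi_t$ is continuous and piecewise affine there.

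Order the affine functions by their values immediately to the left of $\pi_t$. Together with $\infty$, they form a commutative $(\min,+)$ semiring. Two nonparallel functions can be compared by one test at their intersection, which is trivial if the intersection is negative. Evaluating the recurrences over this semiring thus yields, in NC, the affine function $\varphi$ that agrees with $\Phi_t$ immediately to the left of $\pi_t$.

If $\pi_t<\beta$, continuity and Lemma 3.2 show that $\varphi$ is strictly decreasing with root $\pi_t$. If $\pi_t=\beta$, then $\varphi$ is positive immediately to the left of $\beta$, so it cannot be strictly decreasing with a root below $\beta$. This determines $\pi_t$. All periods are treated in parallel, and the demands follow from the prices.

For the last claim, generation and $X_t$ follow from the price unless $\pi_t=c_{t,j}$ for some $j$. Among all periods with one given price, this happens for at most one pair $(t,j)$. The missing value then follows from

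$$X(\{u:\pi_u=\pi_t\})=f(\{u:\pi_u\ge\pi_t\})-f(\{u:\pi_u>\pi_t\}),$$

which holds for $\pi_t>0$ by the proof of Lemma 3.2. □

## 4. Lossy Storages

We now fix a rational $e\in(0,1)$, on which all implied constants may depend. By (1), a lossy storage is indifferent at two different prices, $\delta$ and $e\delta$. We arrange the prices in narrow bands around the powers of $e$. A storage can then pass information from one band to the next, while its actions in all other bands are known in advance.

### 4.1. Programs and Periods

A *program* acts on Boolean registers $v_1,\dots,v_N$ with given initial values. Each of its $I\ge1$ instructions specifies a set $S$ of registers and numbers $\theta_c\in\{0,\dots,4\}$. It performs

$$g:=\bigvee_{c\in S}v_c,\qquad v_c:=[\,2v_c+g\ge\theta_c\,]\quad\text{for all }c.$$

For $\theta_c=0,\dots,4$, the new value is $1$, $v_c\vee g$, $v_c$, $v_c\wedge g$, and $0$, respectively. Registers 1 and 2 always hold $0$ and $1$, respectively, and some other register holds the output.

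We translate a program into an array with one *column* per register and with *rows* $1,\dots,L$. Let $q=\lceil\log_2(2N)\rceil$. Row 1 is the *input row*. Every instruction contributes $q$ *doubling rows*, one *update row*, and some *copy rows*, in this order. In each column, the doubling rows have $2,4,\dots,2^q$ cells, and every other row has one cell.

Each cell $t$ in column $c$ gets a bit $b_t$. This is the value of $v_c$ at that point of the program, where the new value applies from the update row on. There is one exception. In the last doubling row of an instruction, all cells of a column $c\notin S$ except the first are *muted* and get the bit $0$.

Each row has an integer unit $\sigma_m$. We set $\sigma_1=4^{q+1}\lceil4/(1-e)\rceil$, and $\sigma_m=\sigma_{m-1}/4$ in doubling and update rows. In copy rows, we set

$$\sigma_m=\min\{\sigma_1,\lfloor(\sigma_{m-1}-1)/e\rfloor\},$$

and we add copy rows until the unit is $\sigma_1$ again. For $\sigma\ge4/(1-e)$, we have $\lfloor(\sigma-1)/e\rfloor\ge(\sigma-2)/e\ge\sigma(1+e)/(2e)$. Thus, $O(q)$ copy rows per instruction suffice, and $L=\Theta(I\log N)$.

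Every cell becomes a period. We also use *expensive* periods $\mathsf E$, which form row $0$, and *cheap* periods $\mathsf C$, which form row $L+1$. All of these get the bit $0$. For a sequence $w$ of $n$ periods, let

$$\langle w\rangle=\mathsf C^{\lceil3n/e\rceil}\ \underbrace{\mathsf E^n\,w\,\mathsf E^n}_{\text{window}}.$$

Let $w_c$ list the cells of column $c$ row by row. The horizon is

$$\Bigl\langle\ \langle w_1\rangle\cdots\langle w_N\rangle\ \mathsf C^{\lceil3|w_1|/e\rceil}\ \Bigr\rangle.$$

It has $O(IN^2)$ periods, $N$ inner windows, and one outer window.

### 4.2. The Storages

Each storage belongs to a row $m\in\{2,\dots,L\}$, has a *budget* $r$, and is *local* or *global*; see Table 1.

**Table 1.** Storages of row $m$ and threshold $h_t$ of the $i$th cell of that row in column $c$. Muted cells have $h_t=-1$ instead.

| Row type | Storages (kind, rate, budget) | $h_t$ |
|---|---|---|
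| input | none | $v_c-1$ |
| doubling, $p$ to $2p$ cells | (local, $\sigma_m$, $ep$), (local, $\sigma_m$, $2ep$) | $[i\le p]$ |
| update | (local, $2\sigma_m$, $e$), (global, $\sigma_m$, $2N$) | $3-\theta_c$ |
| copy | (local, $\sigma_m$, $e$) | $0$ |

For each storage, we divide the horizon into *phases*. A global storage has two phases, namely the first cheap run and the outer window. The phases of a local storage are the maximal cheap runs, the inner windows, and the two outer expensive runs. In both cases, cheap phases alternate with other phases.

Let $W$ be one of the storage's windows, and let $W_j$ be the set of its periods in row $j$. The capacity of the storage is $\bar s\tau$ with

$$\tau=\sum_{j\le m-2}|W_j|-e\sum_{j\ge m}|W_j|+r.\tag{2}$$

All inner windows give the same value. We call an operation *regular* if it has the following properties.

- In each cheap phase, it only charges and goes from empty to full.
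- In each expensive phase, it only discharges and goes from full to empty.
- In each of its windows, it discharges $\bar s$ in rows $j\le m-2$, discharges $\bar sa_t$ in row $m-1$, charges $\bar s(1-a_t)$ in row $m$, and charges $\bar s$ in rows $j\ge m+1$. Here, $a_t\in[0,1]$ and

$$\sum_{t\in W_{m-1}}a_t+e\sum_{t\in W_m}a_t=r.\tag{3}$$

All budgets in Table 1 satisfy $0<r\le|W_{m-1}|+e|W_m|$, so (3) is solvable.

**Lemma 4.1.** *Every choice of solutions of (3) in the windows of a storage extends to a regular operation, and regular operations are feasible.*

*Proof.* Let $\bar s=1$ and write a window as $\mathsf E^nw\mathsf E^n$ with $|w|=n$. By (2) and (3), the state of charge falls by $\tau$ over the window. It falls by $n$ in each of the two expensive parts and changes by at most $1$ in each period of $w$. Hence, $n\le\tau\le3n$.

The state is $\tau-n$ before $w$ and $n$ after $w$. During $w$, it is therefore at most $\tau$ and at least $0$. Finally, every cheap phase has length at least $3n/e\ge\tau/e$, and every expensive phase has length at least $3n\ge\tau$. □

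Next, we define candidate prices. Let $\varepsilon=(1-e)/2$. Since $e(1+\varepsilon)<1-\varepsilon$, the *bands* $e^m\cdot[1-\varepsilon,1+\varepsilon]$, $m\in\mathbb Z$, are pairwise disjoint. Let $\Delta=\varepsilon/(2L+6)$ and $\eta_m=\varepsilon-(m+1)\Delta$. For a period $t$ in row $m$, set

$$\xi_{t,1}=\eta_m-\frac{t\Delta}{|T|},\qquad \xi_{t,0}=-\eta_m-\frac{t\Delta}{|T|},\qquad \pi_t=e^m(1+\xi_{t,b_t}).\tag{4}$$

The $2|T|$ numbers $\xi_{t,b}$ are pairwise distinct and satisfy $\varepsilon/2<|\xi_{t,b}|<\varepsilon$.

**Lemma 4.2.** *At the prices (4), each storage has exactly one optimal operation, and this operation is regular. In each window, it raises the values $a_t$ from $0$ to $1$, one after the other, until (3) holds. The order is as follows:*

*(i) the periods of row $m-1$ with bit $1$;*

*(ii) the periods of row $m$, with bit $1$ before bit $0$ and, for equal bits, earlier before later;*

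*(iii) the periods of row $m-1$ with bit $0$.*

*Proof.* Sorting by decreasing $\xi_{t,b_t}$ gives the stated order. Let $\xi^*$ be the value of the last period with $a_t>0$, and set $\delta=e^{m-1}(1+\xi^*)$ throughout the window. The first two lines of (1) hold in rows $m-1$ and $m$ by the choice of $\xi^*$. They hold in all other rows because the bands are disjoint.

In a cheap phase, charge in the order of increasing prices, and let $e\delta$ be the last price used. In an expensive phase, discharge in the order of decreasing prices, and let $\delta$ be the last price used. Then, $\delta$ lies in band $L$ during cheap phases and in one of the bands $0,\dots,L-1$ otherwise. It thus rises only when the storage is full and falls only when it is empty. This proves (1).

Any optimal operation satisfies (1) with these multipliers. This fixes the state of charge at all phase boundaries. It also fixes all charging and discharging variables except one per phase, which is then determined by the energy balance. □

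Let $X_t$ be the total net discharge of these operations and $\Sigma$ the sum of all rates. Let $C_m$ be the total rate of the storages of rows $j\ge m+2$ minus that of rows $j\le m$. Define

$$Q_t=\begin{cases}C_m+\sigma_m(h_t+1)&\text{if $t$ is a cell of row $m$},\\-\Sigma&\text{if $t$ is cheap or expensive}.\end{cases}$$

Unlike the bits $b_t$, the numbers $Q_t$ can be written down without running the program.

**Lemma 4.3.** *We have $Q_t-X_t\ge1$ if $b_t=1$, and $Q_t-X_t\le0$ if $b_t=0$.*

*Proof.* For cheap and expensive periods, this follows from $|X_t|\le\Sigma$. For a cell $t$ in row $m$ and column $c$, regularity gives

$$X_t=C_m+\sigma_mA_t+E_t.$$

Here, $\sigma_mA_t$ is the sum of $\bar sa_t$ over the storages of row $m$, and $E_t\ge0$ is the discharge of the storages of row $m+1$.

If row $m+1$ is a doubling or update row, then $E_t\le3\sigma_m/4$. If it is a copy row, (3) gives $E_t\le e\sigma_{m+1}$. If $m=L$, then $E_t=0$. In all cases, $E_t\le\sigma_m-1$. It therefore suffices to show

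$$A_t\le h_t\ \text{ if }b_t=1,\qquad A_t\ge h_t+1\ \text{ if }b_t=0.\tag{5}$$

This is clear for muted cells and for the input row, where $A_t=0$. For the other cells, we apply Lemma 4.2 and let $v_c$ denote the register value in row $m-1$.

*Doubling rows.* The bits of the $2p$ cells are nonincreasing in $i$, so group (ii) is ordered by $i$. If $v_c=0$, group (i) is empty. The two storages then set $a_t=1$ on the first $p$ cells and on all $2p$ cells, respectively. Hence, $A_t=1+[i\le p]$. If $v_c=1$, group (i) has $p$ periods. It absorbs the first budget and leaves at most $(2ep-p)^+\le ep$ of the second. Hence, $A_t\le[i\le p]$.

*Copy rows.* Group (i) absorbs the budget $e$ if $v_c=1$ and is empty otherwise. Hence, $A_t=1-v_c$.

*Update rows.* As in copy rows, the local storage has $a_t=1-v_c$. Consider the global storage. If $g=1$, group (i) has at least $2^q\ge2N$ periods, so $a_t=0$ throughout row $m$. If $g=0$, muting leaves at most $N$ periods in group (i). Since $N+eN\le2N$, we get $a_t=1$ throughout row $m$. Thus, $A_t=3-(2v_c+g)$, and (5) follows from $h_t=3-\theta_c$. □

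### 4.3. Two Families of Markets

Let $H=2\Sigma+4\sigma_1+2$. For any prices $\pi_t\in[0,2)$, Lemma 4.3 shows that $G_t:=Q_t-X_t-\pi_t/2$ satisfies

$$0<G_t<H\ \text{ if }b_t=1,\qquad -H<G_t\le0\ \text{ if }b_t=0.\tag{6}$$

In the first market, the merit order converts the sign of $G_t$ into a price.

**Lemma 4.4.** *Add one consumer with $p_t(d)=2(H+Q_t-d)$ and two producers $j\in\{0,1\}$ with capacity $H$ and costs $c_{t,j}=e^m(1+\xi_{t,j})$ in row $m$. This market satisfies Assumption 1 and has exactly one equilibrium. Its prices are given by (4).*

*Proof.* At these prices, demand is $H+Q_t-\pi_t/2>0$, and market clearing requires the generation $H+G_t$. By (6), this can be supplied in merit order with producer $b_t$ being marginal. Since $\pi_t=c_{t,b_t}$, we have an equilibrium.

Prices and demands are unique by Section 2, and storage operations are unique by Lemma 4.2. This determines total generation, and the merit order determines its split. □

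This market satisfies Assumptions 1–5 of Grübel et al. (2019) and the ex-post price conditions of their Theorem 3.17. Indeed, the bands are disjoint and the $\xi_{t,b}$ are distinct, so no two costs differ by a factor that is an integer power of $e$.

However, these costs need many digits. In the second market, two chains of storages take over the role of the two producers.

**Lemma 4.5.** *Let $\eta=\varepsilon/2$. By adding $2(L-1)$ storages, one consumer, and four producers with time-independent costs, one obtains a market that satisfies Assumption 1 and has the prices*

$$\pi_t=e^m\bigl(1+(2b_t-1)\eta\bigr)\ \text{ in rows }m\le L,\qquad \pi_t=0\ \text{ in row }L+1.\tag{7}$$

*All numerators and denominators in its data are bounded by a polynomial in $N$ and $I$.*

*Proof.* The operations of Lemma 4.2 remain optimal at the prices (7). To see this, replace $\xi^*$ by $\eta\operatorname{sign}\xi^*$ in each window, and take $\delta=0$ in cheap phases and $\delta=1-\eta$ in expensive phases. We keep these operations and define $G_t$ using (7), so that (6) holds.

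*New storages.* For $1\le m\le L$ and $b\in\{0,1\}$, let $u(m,b)$ be the first cell of row $m$ in column $b+1$. It has the bit $b$. For each $m\in\{2,\dots,L\}$ and each $b$, add a global storage $(m,b)$ of row $m$ with rate $Z=2H|T|$.

Its *reference values* are $a_t=1-b$ in rows $m-1$ and $m$, except for $a_{u(m-1,b)}=1/2$. They define its budget by (3) and its capacity by (2). Extend them to a regular operation by charging as early as possible in the first phase. Let $R_t$ be the total net discharge of all these reference operations.

*Corrections.* For $m=L,L-1,\dots,1$ and cells $t$ of row $m$, define

$$G'_t=G_t+[\,t=u(m,b_t)\,]\,\Gamma_{m+1,b_t},\qquad \Gamma_{m,b}=e\sum_{t\text{ in row }m,\ b_t=b}G'_t,$$

starting from $\Gamma_{L+1,b}=0$. By induction, $G'_t>0$ if $b_t=1$ and $G'_t\le0$ otherwise. Moreover, all $|G'_t|$ and $|\Gamma_{m,b}|$ are at most $\sum_t|G_t|\le Z/2$.

For storage $(m,b)$, add $G'_t/Z$ to $a_t$ in every cell of row $m$ with bit $b$, and subtract $\Gamma_{m,b}/Z$ from $a_{u(m-1,b)}$. This preserves (3) and $a_t\in[0,1]$, so the operation is feasible by Lemma 4.1.

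To verify (1), take $\delta=0$ in the first phase and $\delta=e^{m-1}(1+(2b-1)\eta)$ in the window. In rows $m-1$ and $m$, the storage is then indifferent in cells with bit $b$. In the other cells of these rows, (1) requires $a_t=1-b$, which holds. All other rows are settled by the disjointness of the bands. Hence, the corrected operation is optimal.

The total net discharge of the new storages is $R_t+G_t$ in rows $2,\dots,L$. It is $R_t+G_t-G'_t$ in row 1, and $R_t$ in rows $0$ and $L+1$.

*Market clearing.* The four producers have the capacity $Y=(2L+2)Z$ and the costs

$$0<e(1-\eta)<e(1+\eta)<1-\eta.$$

The consumer has $p_t(d)=2(\nu_tY+R_t+Q_t-d)$, where $\nu_t=4$ in row 0, $\nu_t=2$ in row 1, and $\nu_t=1$ otherwise. Demand at the prices (7) is positive because $|R_t|\le2LZ$ and $|Q_t|+1\le Z$. The required generation is

$$
\begin{cases}
4Y+G_t&\text{in row }0,\\
2Y+G'_t&\text{in row }1,\\
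Y&\text{in rows }2,\dots,L,\\
Y+G_t&\text{in row }L+1.
\end{cases}
$$

By the signs and bounds of $G_t$ and $G'_t$, each amount is supplied in merit order at the price (7). Thus, we have an equilibrium. All data are polynomially bounded, and their denominators are bounded in terms of $e$ alone. □

We can now state our main result.

**Theorem 4.6.** *The problem $\mathrm{Price}(1)$ is in NC. For every fixed rational $e\in(0,1)$, the problem $\mathrm{Price}(e)$ is P-complete under each of the following two restrictions.*

*(a) There are one consumer and four producers with time-independent costs, and all data are encoded in unary.*

*(b) There are one consumer and two producers with time-dependent costs, the data are encoded in binary, and the entire equilibrium is unique.*

*In both cases, it is also P-hard to approximate a given price up to the relative error $(1-e)/8$.*

*Proof.* The first claim follows from Theorem 3.3. Evaluating a monotone Boolean circuit is P-complete (Goldschlager 1977). Given such a circuit, use one register per node, initialize the gate registers with $0$, and process the gates in topological order. An OR gate $c$ takes one instruction, with $S$ being its inputs and $v_c:=v_c\vee g$. An AND gate takes two, namely $v_c:=v_c\vee g$ for the first input and $v_c:=v_c\wedge g$ for the second.

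The data of both markets are given by explicit formulas that do not involve running the program. The sequence of units is the same for every instruction and has $O(\log N)$ terms. Thus, both markets can be constructed in NC.

Let $t$ and $t'$ be the cells of row $L$ in the output column and in column 1. Since $t>t'$ and $b_{t'}=0$, both (4) and (7) give $\pi_t>\pi_{t'}$ if and only if the output is $1$. Moreover, $\pi_t/e^L$ is at least $1+\varepsilon/2$ for output $1$ and at most $1-\varepsilon/2$ otherwise. An approximation with relative error $\varepsilon/4=(1-e)/8$ distinguishes these cases. □

**Remark 4.7.** For fixed $e$, the prices in these markets span an exponentially wide range. If $e$ is part of the input, this range can be moved into the rates. Omit the copy rows and take $\sigma_m=4^{L-m}$. Lemmas 4.1–4.4 remain valid, and $L$ no longer depends on $e$. For $e=1-1/(10L)$, any two prices differ by a factor of less than $e^{-(L+2)}<2$. Hence, with binary data, comparing two prices is P-complete even if all prices lie within a factor of two.

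## 5. A Round Lower Bound for Time Decomposition

We now split the horizon into two halves and assign one worker to each. Both workers know all producers, storages, and demand slopes. Each knows the demand intercepts of its own half only. In one *round*, each worker sends a message to the other. Local computation and shared randomness are free.

We use the following result. In $\kappa$-step pointer chasing, two players hold maps $f_A$ and $f_B$ from $\{1,\dots,n\}$ to itself. Starting from $1$, the maps $f_A,f_B,f_A,\dots$ are applied for $\kappa$ steps, and the parity of the result is sought. Every randomized protocol with at most $\kappa-1$ alternating messages, starting with player $A$, and with error probability at most $1/3$ communicates $\Omega(n/\kappa)$ bits; see Theorem 1.2 and Corollary 1.3 of Mao et al. (2024).

**Theorem 5.1.** *Fix a rational $e\in(0,1)$ and an integer $\gamma\ge1$. Suppose that a protocol uses messages of at most $|K|^\gamma$ bits. Suppose further that, on every market satisfying Assumption 1, the worker holding a prescribed period learns its price up to the relative error $(1-e)/8$ with probability at least $2/3$. Then, for infinitely many $|K|$, the protocol needs*

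$$\Omega\bigl(|K|/\log^2|K|\bigr)$$

*rounds in the worst case. This holds even for markets as in Theorem 4.6(a) whose horizon and data are polynomially bounded in $|K|$.*

*Proof.* For large $\kappa$, choose $n=2^w$ with $\kappa^{\gamma+3}\le n<2\kappa^{\gamma+3}$, and encode pointers modulo $n$ by $w$ bits. We write a program for pointer chasing. For $i\le w$ and $\beta\in\{0,1\}$, a register $P(i,\beta)$ states whether bit $i$ of the current pointer equals $\beta$. For each player $J\in\{A,B\}$ and each $a\le n$, there are also table registers $M_J(a,i,\beta)$.

One application of $f_J$ takes $4w+2$ instructions.

1. Set all $M_J(a,i,\beta)$ to the constants $[\text{bit $i$ of $f_J(a)$ equals }\beta]$.
2. For each $(i',\beta')$, take $g=P(i',\beta')$ and apply $v:=v\wedge g$ to all registers $M_J(a,\cdot,\cdot)$ for which bit $i'$ of $a$ equals $\beta'$. This preserves the entries of the current pointer and clears all others.
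3. Set all $P(i,\beta)$ to $0$.
4. For each $(i,\beta)$, take $g=\bigvee_aM_J(a,i,\beta)$ and set $P(i,\beta):=P(i,\beta)\vee g$.

The output is the register stating that the last bit of the pointer is $1$. We have $N=\Theta(nw)$ and $I=\Theta(\kappa w)$. The market of Lemma 4.5 therefore has $|K|=\Theta(\kappa\log^2\kappa)$ storages, and its horizon and data are polynomially bounded in $\kappa$.

The map $f_J$ affects only the numbers $\theta_c$ of player $J$'s table registers in Step 1. Each of these enters the market through a single demand intercept in column $c$. Order the registers so that all table columns of $A$ precede those of $B$, and cut the horizon between them. The first part is the longer one. To obtain equal halves, append periods with $p_t(d)=Y-2d$. In these, the price is zero and all storages are idle with $\delta=0$, so all other prices are unchanged.

Each player can now simulate one worker, and the approximate price reveals the output as in Theorem 4.6. Suppose that at most $\kappa/4$ rounds suffice. Including the announcement of the answer, we obtain at most $\kappa/2+2\le\kappa-1$ alternating messages of total length

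$$O(\kappa|K|^\gamma)=O(\kappa^{\gamma+1}\log^{2\gamma}\kappa)=o(n/\kappa).$$

This contradicts the pointer chasing bound. Hence, more than $\kappa/4=\Omega(|K|/\log^2|K|)$ rounds are needed. □

The theorem also applies to finer decompositions with a block boundary in the middle, since all workers on one side can be merged. An iteration of the ADMM of Grübel et al. (2019) passes $O(|K|)$ numbers across this boundary. If their length is bounded by a fixed polynomial in $|K|$, the bound thus covers this method. It also covers every penalty update, acceleration, or initialization whose communication obeys the message limit and is counted in the rounds.

## 6. Conclusion

For markets satisfying Assumption 1 with a fixed common storage efficiency, we have shown that

(i) exact prices are computable in NC if the storages are lossless;

(ii) every fixed loss makes the comparison of prices P-complete, even for unary data; and

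(iii) with losses, time decomposition with short messages needs $\Omega(|K|/\log^2|K|)$ rounds in the worst case.

Thus, unless $\mathrm{NC}=\mathrm P$, lossless instances do not capture the worst-case parallel complexity of the model.

These results have limits. The lower bounds concern individual prices in markets with a growing number of storages. They do not exclude a fast approximation of welfare, or of prices up to a fixed absolute error. The NC algorithm uses a large polynomial number of processors and does not return the individual storage operations.

Two questions remain open. First, is the problem in NC if both the efficiency and a bound on the ratio of the largest to the smallest price are fixed? Our construction needs an unbounded number of price bands. Second, do lossless markets admit a time decomposition with short messages and polylogarithmically many rounds? This would make the separation between lossless and lossy storages unconditional.
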